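\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}
\usepackage{mathtools}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{cite}

\newcommand{\T}{{\top}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{\LARGE \bf
A Short Proof of Iori's Finiteness Theorem on First Integrals for Holonomic Hamiltonians
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Iori studied the Hamilton-Jacobi equation with a holonomic Hamiltonian by seeking commuting first integrals in the solution space of a Pfaffian system.
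Commutation imposes infinitely many bilinear equations on the initial vectors at a base point.
Iori's main theorem states that a specified finite subset of these equations is equivalent to all of them, at every base point where certain denominators do not vanish.
This paper proves that theorem, with the same equations and the same base points, by one application of the product rule.
The second Pfaffian system of the original proof, the verification of its integrability, and the use of analytic solutions are all removed.
The argument does not need linear independence either, and it therefore shows that a possibly larger finite subset works at every nonsingular point of the given Pfaffian system.
\end{abstract}

\section{Introduction}
Many design problems in nonlinear control lead to the Hamilton-Jacobi equation (HJE).
Closed-form solutions are rare, so the equation is usually approximated, for instance by power series~\cite{Lukes1969} or by Galerkin projection~\cite{Beard1997}.
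Exact descriptions come from geometry and algebra.
Sakamoto~\cite{Sakamoto2002} analyzed solutions through Lagrangian manifolds and first integrals, and Ohtsuka~\cite{Ohtsuka2011} described the solutions with algebraic gradients by polynomial ideals.

Iori~\cite{Iori2022} brought holonomic functions into this picture.
A holonomic Hamiltonian solves a Pfaffian system, and the remaining first integrals are sought among the solutions of the same system.
Each candidate is then an initial vector at a base point, and the vanishing of the Poisson brackets becomes an infinite family of bilinear equations.
The main result, \cite[Theorem~2]{Iori2022}, reduces this family to a specified finite one, provided that the base point avoids the zeros of certain denominators.

The proof in~\cite{Iori2022}, which is the only one known to us, starts from linear relations among the matrices of the bilinear equations.
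It turns these relations into a second Pfaffian system, satisfied by the brackets.
It then verifies the integrability of that system by comparing coefficients in a basis, applies the existence and uniqueness theorem to both systems, and returns to the bilinear equations by analyticity.

The proof given here keeps only the linear relations.
Differentiating them creates no new poles, so every relation obtained in this way can be evaluated at the base point, and the theorem follows (Theorem~\ref{thm:main}).
No differential equation is solved.
Since the matrices need not be independent, the extra restriction on the base point can also be removed by allowing more equations; only the singular points of the given system remain excluded (Corollary~\ref{cor:all}).

The underlying device is a familiar one.
Novikov and Yakovenko~\cite{Novikov1999} and Ghorbal and Platzer~\cite{Ghorbal2014} use the product rule and the ascending chain condition to control all Lie derivatives of a polynomial by finitely many of them.
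Chen, Kauers, Li, and Zhang~\cite[proof of Theorem~3.4]{Chen2019} evaluate normal forms modulo a Gr\"obner basis at an ordinary point, using the fact that their denominators are products of head coefficients.
Our contribution is the observation that this device, applied directly to Iori's matrices and without a Gr\"obner basis or a term order, proves the whole theorem.

\paragraph*{Notations}
We write $z=(x,p)\in\R^{2n}$ and $\partial_i=\partial/\partial z_i$.
The indices $i,j$ run over $1,\dots,2n$.
Multi-indices lie in $\Z_{\ge0}^{2n}$, and $e_i$ is the $i$th unit multi-index.
The symbols $\R[z]$, $\R(z)$, and $\R(z)\langle\partial\rangle$ stand for polynomials, rational functions, and differential operators with rational coefficients; $\bullet$ is the action of an operator.
For a nonzero polynomial $E$, the ring $\R[z,1/E]$ consists of the fractions $g/E^m$ with $g\in\R[z]$ and $m\ge0$.
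This ring is closed under each $\partial_i$, and its elements can be evaluated wherever $E\ne0$.

\section{First Integrals and Solutions of Hamilton-Jacobi Equation}\label{sec:HJE}
The HJE of an analytic Hamiltonian $h$ is
\begin{equation}
h(x,\nabla_x v(x))=0. \label{eq:HJE}
\end{equation}
Put $\{f,g\}=(\nabla_p f)^\T\nabla_x g-(\nabla_x f)^\T\nabla_p g$, so that first integrals are the functions $f$ with $\{h,f\}=0$.
Let $h(\bar z)=0$, and suppose that analytic functions $f_1=h,f_2,\dots,f_n$ near $\bar z$ satisfy
\begin{align}
&\{f_k,f_l\}=0\quad(1\le k,l\le n), \label{eq:poisson}\\
&\det[\nabla_p f_1(\bar z)\ \cdots\ \nabla_p f_n(\bar z)]\ne0. \label{eq:det}
\end{align}

Such functions define a local solution of~\eqref{eq:HJE} by a classical argument (cf.~\cite{Sakamoto2002}).
By~\eqref{eq:det}, their common level set through $\bar z$ is locally a graph $p=\rho(x)$.
Let $J$ be the Jacobian of $\rho$, and let $F_x,F_p$ be the partial Jacobians of $(f_1,\dots,f_n)$.
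On the graph $F_x=-F_pJ$, so the matrix of brackets is $F_p(J-J^\T)F_p^\T$.
Thus $J$ is symmetric by~\eqref{eq:poisson}, and locally $\rho=\nabla_xv$.
Since $h$ vanishes on the graph, $v$ solves~\eqref{eq:HJE}.

\section{Holonomic Hamiltonian and Its Pfaffian System}
This section fixes the standard setting; see~\cite[Section~1.4]{Saito2000}.

\begin{definition}
A left ideal $I\subset\R(z)\langle\partial\rangle$ is \emph{zero-dimensional} if $d\coloneqq\dim_{\R(z)}\R(z)\langle\partial\rangle/I$ is finite.
A function annihilated by such an ideal is \emph{holonomic}.
\end{definition}

Fix a proper zero-dimensional ideal $I$ that annihilates $h$.
Let $\cB=[1\ \partial^{\alpha_1}\ \cdots\ \partial^{\alpha_{d-1}}]^\T$ list its standard monomials, which form a basis of the quotient.
Define $A_i\in\R(z)^{d\times d}$ by $\partial_i\cB\equiv A_i\cB$ modulo $I$.
For a solution $f$ of $I$, the vector $q_f\coloneqq\cB\bullet f$ satisfies the \emph{Pfaffian system}
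\begin{equation}
\partial_iq=A_iq\quad(i=1,\dots,2n). \label{eq:Pfaff}
\end{equation}
Expanding $\partial_i\partial_j\cB=\partial_j\partial_i\cB$ in the basis gives
\begin{equation}
\partial_iA_j+A_jA_i=\partial_jA_i+A_iA_j. \label{eq:int}
\end{equation}
Let $D$ be the least common denominator of the entries of the $A_i$; its zeros are the \emph{singular points} of~\eqref{eq:Pfaff}.
Let $U\subset\{D\ne0\}$ be a simply connected domain on which $h$ is analytic, and let $\mathbb S$ be the space of analytic solutions of $I$ on $U$.

\begin{lemma}[\cite{Saito2000}]\label{lem:classical}
For each $\bar z\in U$, the map $f\mapsto q_f(\bar z)$ is a linear isomorphism from $\mathbb S$ onto $\R^d$.
\end{lemma}

This classical fact serves only to translate between vectors and functions.
The proofs of Lemma~\ref{lem:closed} and Theorem~\ref{thm:main} do not use it.

\section{Algebraic Conditions for First Integrals}

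\subsection{From Poisson Brackets to Infinite Set of Equations}
We first recall the construction of~\cite{Iori2022}.
Stack the first rows of $A_1,\dots,A_n$ into a matrix $B_x$, and those of $A_{n+1},\dots,A_{2n}$ into $B_p$.
For $f,g\in\mathbb S$ we have $\nabla_xf=B_xq_f$ and $\nabla_pf=B_pq_f$, and hence
\[
\{f,g\}=q_f^\T\Omega q_g,\qquad \Omega\coloneqq B_p^\T B_x-B_x^\T B_p.
\]
For $X\in\R(z)^{d\times d}$ and a multi-index $\alpha$, put
\begin{align}
\cD_iX&\coloneqq\partial_iX+A_i^\T X+XA_i, \label{eq:defD}\\
\Omega_\alpha&\coloneqq\cD_1^{\alpha_1}\cdots\cD_{2n}^{\alpha_{2n}}\Omega. \notag
\end{align}
Every $\Omega_\alpha$ is skew-symmetric with entries in $\R[z,1/D]$, because $\Omega$ has these properties and $\cD_i$ preserves them.

By~\eqref{eq:Pfaff}, $\partial_i(q_f^\T Xq_g)=q_f^\T(\cD_iX)q_g$, and therefore
\begin{equation}
\partial^\alpha\bullet\{f,g\}=q_f^\T\Omega_\alpha q_g. \label{eq:transfer}
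\end{equation}
An analytic function on $U$ is zero exactly when its Taylor series at one point is zero.
This gives the following statement.

\begin{theorem}[cf.\ {\cite[Theorem~1]{Iori2022}}]\label{thm:inf}
Let $\bar z\in U$, $f_1,\dots,f_n\in\mathbb S$, and $\bar q_k=q_{f_k}(\bar z)$.
Then~\eqref{eq:poisson} holds on $U$ if and only if
\begin{equation}
\bar q_k^\T\Omega_\alpha(\bar z)\bar q_l=0\quad(\alpha\in\Z_{\ge0}^{2n},\ 1\le k,l\le n). \label{eq:inf}
\end{equation}
\end{theorem}

\subsection{From Infinite to Finite Set of Equations}

\begin{definition}
A finite set $\Gamma$ of multi-indices with $\mathbf0\in\Gamma$ is \emph{closed} if there are $c_{i\gamma\delta}\in\R(z)$ such that
\begin{equation}
\cD_i\Omega_\gamma=\sum_{\delta\in\Gamma}c_{i\gamma\delta}\,\Omega_\delta\quad(\gamma\in\Gamma,\ 1\le i\le2n). \label{eq:closed}
\end{equation}
The matrices $T_i=(c_{i\gamma\delta})_{\gamma,\delta\in\Gamma}$ are called \emph{coefficient matrices} of $\Gamma$.
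\end{definition}

Let $\mathbb M$ be the $\R(z)$-span of all the $\Omega_\alpha$.
It consists of skew-symmetric matrices, so $t\coloneqq\dim\mathbb M\le d(d-1)/2$.
As in~\cite{Iori2022}, this dimension count supplies closed sets.

\begin{lemma}\label{lem:closed}
A finite set $\Gamma\ni\mathbf0$ is closed whenever the $\Omega_\gamma$ $(\gamma\in\Gamma)$ span $\mathbb M$.
\end{lemma}
\begin{proof}
Put $K_{ij}=\partial_iA_j+A_jA_i$, so that $K_{ij}=K_{ji}$ by~\eqref{eq:int}.
Then
\begin{align*}
\cD_i\cD_jX={}&\partial_i\partial_jX+K_{ij}^\T X+XK_{ij}\\
&+A_i^\T\partial_jX+(\partial_jX)A_i+A_i^\T XA_j\\
&+A_j^\T\partial_iX+(\partial_iX)A_j+A_j^\T XA_i
\end{align*}
is symmetric in $i$ and $j$.
Hence $\cD_i\Omega_\gamma=\Omega_{\gamma+e_i}\in\mathbb M$.
\end{proof}

If $\Omega\ne0$, extending $\Omega$ to a basis of $\mathbb M$ chosen among the $\Omega_\alpha$ gives a closed set with $t$ elements.
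The $\Gamma$ and $T_i$ constructed in~\cite[Eq.~(20)]{Iori2022} are of this kind.
If $\Omega=0$, then $\{\mathbf0\}$ is closed with $T_i=0$.
The following result therefore contains~\cite[Theorem~2]{Iori2022}.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be any closed set, with coefficient matrices $T_1,\dots,T_{2n}$, and let $E$ be the least common denominator of their entries.
Let $\bar z$ satisfy $D(\bar z)E(\bar z)\ne0$, as does every point of $U'\coloneqq\{z\in U\mid E(z)\ne0\}$.
Then $\bar q_1,\dots,\bar q_n\in\R^d$ satisfy~\eqref{eq:inf} if and only if
\begin{equation}
\bar q_k^\T\Omega_\gamma(\bar z)\bar q_l=0\quad(\gamma\in\Gamma,\ 1\le k<l\le n). \label{eq:fin}
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathbb L$ be the set of sums $X=\sum_{\gamma\in\Gamma}a_\gamma\Omega_\gamma$ with $a_\gamma\in\R[z,1/E]$.
For such a sum, the product rule $\cD_i(aY)=(\partial_ia)Y+a\cD_iY$ and~\eqref{eq:closed} give
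\[
\cD_iX=\sum_{\delta\in\Gamma}\Bigl(\partial_ia_\delta+\sum_{\gamma\in\Gamma}a_\gamma c_{i\gamma\delta}\Bigr)\Omega_\delta\in\mathbb L.
\]
Since $\Omega\in\mathbb L$, every $\Omega_\alpha$ lies in $\mathbb L$.
Evaluating at $\bar z$ expresses every $\Omega_\alpha(\bar z)$ as a real linear combination of the $\Omega_\gamma(\bar z)$, $\gamma\in\Gamma$.
Thus~\eqref{eq:fin} implies~\eqref{eq:inf} for $k<l$, and skew-symmetry gives the other pairs.
Conversely, \eqref{eq:fin} is part of~\eqref{eq:inf}.
\end{proof}

The main theorem is now proved.
We add a comment on its hypotheses and two consequences.

In the statement of~\cite[Lemma~5]{Iori2022}, $\Gamma$ and the $T_i$ are described by a different property: for all $f,g\in\mathbb S$, the vector $r=(\partial^\gamma\bullet\{f,g\})_{\gamma\in\Gamma}$ satisfies $\partial_ir=T_ir$.
This property is equivalent to~\eqref{eq:closed}, so it admits no further cases.
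Indeed, let $\Delta$ be the difference of the two sides of~\eqref{eq:closed}.
By~\eqref{eq:transfer}, the property says that $q_f^\T\Delta q_g=0$ on $U'$ for all $i,\gamma,f,g$.
By Lemma~\ref{lem:classical}, this means that the rational matrix $\Delta$ vanishes on the nonempty open set $U'$, that is, $\Delta=0$.

\begin{corollary}\label{cor:HJE}
In Theorem~\ref{thm:main}, let $\bar z\in U'$, $h(\bar z)=0$, and $\bar q_1=q_h(\bar z)$.
Let $f_k\in\mathbb S$ be determined by $q_{f_k}(\bar z)=\bar q_k$.
Then~\eqref{eq:poisson} and~\eqref{eq:det} hold if and only if~\eqref{eq:fin} holds and $\det(B_p(\bar z)[\bar q_1\ \cdots\ \bar q_n])\ne0$.
In that case the $f_k$ define a local solution of~\eqref{eq:HJE}.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:inf} and~\ref{thm:main} with $\nabla_pf_k=B_pq_{f_k}$ and Section~\ref{sec:HJE}.
\end{proof}

Because Theorem~\ref{thm:main} allows dependent matrices, the condition $E(\bar z)\ne0$ can be traded for additional equations.

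\begin{corollary}\label{cor:all}
There is one finite set $\Gamma$, possibly with more than $t$ elements, for which~\eqref{eq:inf} and~\eqref{eq:fin} are equivalent at every $\bar z$ with $D(\bar z)\ne0$.
\end{corollary}
\begin{proof}
By Hilbert's basis theorem, $\R[z,1/D]$ is Noetherian.
The submodule of $\R[z,1/D]^{d\times d}$ generated by all the $\Omega_\alpha$ is therefore generated by those with indices in some finite set $\Gamma\ni\mathbf0$.
It contains $\cD_i\Omega_\gamma=\Omega_{\gamma+e_i}$, so~\eqref{eq:closed} holds with coefficients in $\R[z,1/D]$.
Then $E$ divides a power of $D$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Computation of Finite Index Set}
The procedure in~\cite[Section~V]{Iori2022} decides when to stop by testing an ideal of differential operators for zero-dimensionality.
Closedness is a stopping test that needs only linear algebra over $\R(z)$.
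Algorithm~\ref{alg} uses it, following the usual pattern of~\cite{FGLM1993,Chyzak1998}.

\begin{algorithm}[t]
\caption{Construction of a closed set}\label{alg}
\begin{algorithmic}[1]
\Require{$A_1,\dots,A_{2n}$ satisfying~\eqref{eq:int}, and $\Omega\ne0$}
\Ensure{A closed set $\Gamma$ indexing a basis of $\mathbb M$}
\State{$\Gamma\gets\{\mathbf0\}$}
\While{some pair $(\gamma,i)$ with $\gamma\in\Gamma$ is unmarked}
  \State{Mark $(\gamma,i)$ and compute $\Omega_{\gamma+e_i}=\cD_i\Omega_\gamma$}
  \If{$\Omega_{\gamma+e_i}\notin\mathrm{Span}_{\R(z)}\{\Omega_\delta\mid\delta\in\Gamma\}$}
    \State{$\Gamma\gets\Gamma\cup\{\gamma+e_i\}$}
  \EndIf
\EndWhile
\State\Return{$\Gamma$}
\end{algorithmic}
\end{algorithm}

The matrices indexed by $\Gamma$ remain independent throughout, so $\Gamma$ never has more than $t$ elements and the loop ends.
At that point $\Gamma$ is closed.
The proof of Theorem~\ref{thm:main} shows that its matrices span $\mathbb M$, so they form a basis.
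The algorithm thus performs exactly $2nt$ membership tests.
Each insertion raises the largest order by at most one, so every $\gamma\in\Gamma$ has order at most $t-1$.

\section{Example}
We revisit the Hamiltonian of~\cite[Section~VI]{Iori2022},
\[
h=-2p_1\sin x_1+2x_2p_2-ap_2^2+bx_1^4,
\]
with $a,b>0$.
Let $I$ be the annihilator of the row vector
\[
u=[\,p_1\sin x_1\quad p_1\cos x_1\quad x_2p_2\quad p_2^2\quad x_1^4\,].
\]
Every derivative of $u$ is a polynomial row vector times the invertible matrix
\[
W=\mathrm{diag}\left(\begin{bmatrix}\sin x_1&\cos x_1\\ \cos x_1&-\sin x_1\end{bmatrix},1,1,1\right).
\]
For $\cB=[1\ \partial_{p_2}\ \partial_{p_1}\ \partial_{x_2}\ \partial_{x_1}]^\T$, the matrix $Q=\cB\bullet u$ has determinant $\pm2x_1^4p_1p_2^2$.
Hence $d=5$, and the matrices $A_i=(\partial_iQ)Q^{-1}$ are rational and have no poles on $U=\{x_1,p_1,p_2>0\}$.
The entries $u_1,\dots,u_5$ form a basis of $\mathbb S$.

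The nonzero brackets $\{u_k,u_l\}$ with $k<l$ are
\begin{align*}
\{u_1,u_2\}&=-p_1,& \{u_1,u_5\}&=4x_1^3\sin x_1,\\
\{u_3,u_4\}&=-2p_2^2,& \{u_2,u_5\}&=4x_1^3\cos x_1.
\end{align*}
By~\eqref{eq:transfer} and the invertibility of $Q$, the $\Omega_\alpha$ obey the same linear relations as the derivatives $\partial^\alpha w$ of
\[
w=[\,p_1\quad x_1^3\sin x_1\quad x_1^3\cos x_1\quad p_2^2\,].
\]
The vectors $w,\partial_1w,\partial_3w,\partial_4w$ have determinant $\pm2x_1^6p_2$.
For $\Gamma=\{\mathbf0,e_1,e_3,e_4\}$ we find
\begin{align*}
\Omega_{2e_1}&=\tfrac{6}{x_1}\Omega_{e_1}-\bigl(1+\tfrac{12}{x_1^2}\bigr)\bigl(\Omega-p_1\Omega_{e_3}-\tfrac{p_2}{2}\Omega_{e_4}\bigr),\\
\Omega_{2e_4}&=\tfrac{1}{p_2}\Omega_{e_4},
\end{align*}
and every other $\Omega_{\gamma+e_i}$ with $\gamma\in\Gamma$ and $\gamma+e_i\notin\Gamma$ is zero.
So $\Gamma$ is closed, $t=4$, $E=x_1^2p_2$, and $U'=U$.

For $f_2=\sum_k\lambda_ku_k$ we have
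\begin{align*}
\{h,f_2\}={}&2\lambda_2p_1-4(b\lambda_1+2\lambda_5)x_1^3\sin x_1\\
&-4b\lambda_2x_1^3\cos x_1-2(a\lambda_3+2\lambda_4)p_2^2.
\end{align*}
At any $\bar z\in U$, the equations~\eqref{eq:fin} for the pair $h,f_2$ therefore reduce to
\[
\lambda_2=0,\qquad b\lambda_1+2\lambda_5=0,\qquad a\lambda_3+2\lambda_4=0.
\]
One solution is $f_2=2x_2p_2-ap_2^2$.
At $\bar z=(\pi/6,\,1,\,b(\pi/6)^4,\,2/a)$ we have $h(\bar z)=0$, and the determinant in~\eqref{eq:det} equals $2$, so Corollary~\ref{cor:HJE} gives a local solution of the HJE.
The smaller set $\{\mathbf0,e_1,e_3\}$ listed in~\cite{Iori2022} yields the same three conditions for this $h$ and $\bar z$, although it is not closed for the ideal above.

\section{Conclusion}
Iori's finiteness theorem follows from the fact that the $\R[z,1/E]$-span of the matrices indexed by a closed set is stable under every $\cD_i$.
The same fact gives a stopping test for computing the equations and, with Hilbert's basis theorem, a finite set of equations valid at all nonsingular points of the Pfaffian system.
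As in~\cite{Iori2022}, the criterion concerns only first integrals in the chosen space $\mathbb S$.
How to choose $I$ so that $\mathbb S$ contains enough of them is not addressed here.

\end{document}
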